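\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\items}{\mathcal{I}}
\newcommand{\SDB}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\down}{{\downarrow}\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\freq}{\mathit{freq}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\NAND}{\mathrm{NAND}}
\newcommand{\Flip}{\textnormal{\textsc{Flip}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\newcommand{\Closed}{\textnormal{\textsc{Closed}}}
\newcommand{\MaxFreq}{\textnormal{\textsc{MaxFreq}}}
\newcommand{\ClosedFreq}{\textnormal{\textsc{ClosedFreq}}}

\title{Dichotomies for Mining Maximal and Closed Itemsets under Finite-Domain Constraints}
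\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
User's constraints can make maximal and closed itemsets hard to mine. We determine which constraints do so. Our results cover every finite constraint language, over arbitrary finite domains, in which an item can be required or forbidden. Queries may use auxiliary variables. For maximal and for closed itemsets, with and without a frequency threshold, we prove that mining either takes incremental polynomial time or has no output-polynomial algorithm unless P${}={}$NP, and we give the criterion. We also prove that each of these tasks either can be compiled in polynomial time into one SAT formula or cannot unless NP${}={}$coNP, and we give that criterion too. The main step shows that a finite language able to forbid itemsets of every size also expresses, with short definitions, constraints that make mining NP-hard.
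\end{abstract}

\section{Introduction}

Constraint-based mining lets users describe the itemsets they want in a declarative language \citep{guns,users}. There are three common ways to compute the itemsets that are maximal or closed among those satisfying such a query. One can run a dedicated algorithm \citep{bonchi}. One can hand a single model to a SAT or CSP solver, which is called \emph{one-shot} mining. Or one can call a solver repeatedly, which is called \emph{multi-shot} mining \citep{dominance}.

\citet{source} have proved that recognizing a maximal or closed constrained itemset is coNP-complete. One-shot mining is therefore impossible in general, unless NP${}={}$coNP. Their aim was to guide the choice of an algorithmic technique. To make that choice, one has to know which constraints cause the hardness.

Several special cases are understood. \citet{boley} have given an efficient algorithm for strongly accessible families that have a closure operator. \citet{boros} have proved that maximal frequent itemsets are hard to list even without user's constraints. For Boolean formulas without a dataset, \citet{kss} have proved that maximal models are easy to list for 2-CNF formulas and hard to list for Horn formulas. Linear equations are covered by \citet{matroids}, and forbidden sets of bounded size by \citet{eiter}. \citet{defrain} have recently proved that maximal satisfiable subsets of Horn clauses are hard to list. For recognizing minimal models, \citet{kirousis} have proved a dichotomy over the Boolean domain, and \citet{nordh} one over three-element domains. We know of no earlier classification for closed itemsets, or for listing maximal solutions over arbitrary finite domains.

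In this paper we classify all finite constraint languages $\Gamma$ in which an item can be required or forbidden. A query may use any number of auxiliary variables, ranging over the finite domains of $\Gamma$. Table~\ref{tab:main} gives the results; its terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:oneshot}. For instance, when satisfiability over $\Gamma$ is polynomial and P${}\neq{}$NP, maximal itemsets can be mined efficiently if and only if there is a $k$ for which $\Gamma$ \emph{cannot} express ``not all of these $k$ items''.

\begin{table}[t]
\centering\small
\caption{The classification. When the condition in the middle column fails, there is no output-polynomial algorithm unless P${}={}$NP. When the condition in the last column fails, there is no one-shot model unless NP${}={}$coNP.}\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Itemsets & Incremental polynomial time & One-shot\\
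\midrule
maximal & $\CSP(\Gamma)\in\mathrm P$, and $\Gamma$ is & $\Flip(\Gamma)\in\mathrm P$\\
 & absorbing or affine & \\[2pt]
closed & same condition & $\Flip(\Gamma)\in\mathrm P$\\[2pt]
closed frequent & $\CSP(\Gamma)\in\mathrm P$, and $\Gamma$ is & $\Flip(\Gamma)\in\mathrm P$\\
 & absorbing and meet-closed & \\[2pt]
maximal frequent & never \citep{boros} & $\Flip(\Gamma)\in\mathrm P$, and\\
 & & no choice relation\\
\bottomrule
\end{tabular}
\end{table}

The main difficulty is the hardness side of this criterion. Forbidden itemsets alone give the hypergraph dualization problem, which has an output-quasi-polynomial algorithm \citep{fk}. Moreover, a language might seem to express them only by very large definitions. Both observations suggest cases of intermediate complexity. Theorem~\ref{th:express} rules these out. It turns a theorem of universal algebra due to \citet{bartobulin} into an explicit gadget of linear size. We also rely on the CSP dichotomy theorem \citep{bulatov,zhuk}.

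Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:max} deals with maximal itemsets and Section~\ref{sec:closed} with closed itemsets. Section~\ref{sec:oneshot} classifies one-shot mining. We conclude in Section~\ref{sec:conclusion}.

\section{Preliminary Definitions and Notations}\label{sec:prelim}

An \emph{itemset} is a subset of a finite set $\items$ of items. We allow the empty itemset, which adds at most one answer to any mining task. A \emph{dataset} $\SDB$ is a bag of itemsets, called \emph{transactions}. The \emph{cover} of $P$ consists of the transactions that contain $P$, and $\freq(P)$ is their number. Given a threshold $s$, we call $P$ \emph{frequent} if $\freq(P)\geq s$.

A \emph{language} $\Gamma$ consists of finitely many disjoint, non-empty, finite domains and finitely many relations. Each relation is a subset of a product of domains. One of the domains is $\B=\{0,1\}$. \emph{We always assume that the unary relations $\{0\}$ and $\{1\}$ on $\B$ belong to $\Gamma$.} We call them the \emph{unit constraints}. The language is fixed, so the polynomials in our bounds may depend on it.

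A \emph{network} over $\Gamma$ has variables, each ranging over one of the domains, and constraints. A constraint applies a relation of $\Gamma$ to variables of the appropriate domains, possibly with repetitions. $\CSP(\Gamma)$ is the problem of deciding whether a network has a solution. A network \emph{defines} the Boolean relation obtained by projecting its solutions on a list of distinct Boolean variables. A definable relation can be used as a constraint, by taking a fresh copy of its network and merging variables.

A \emph{query} is a network in which some Boolean variables are declared to be the items. The other variables are \emph{auxiliary}. An itemset is \emph{feasible} if it is the set of items with value 1 in some solution. We write $\F$ for the family of feasible itemsets and $\down$ for the family of their subsets. We identify itemsets with their characteristic vectors.

The \emph{theory} is $\F$, or the family of frequent members of $\F$ when a threshold is given. A member of the theory is \emph{maximal} if no proper superset is in the theory. It is \emph{closed} if no proper superset of the same frequency is in the theory \citep{bonchi,source}. Given a query and a dataset, $\Max(\Gamma)$ and $\Closed(\Gamma)$ ask for all maximal and all closed itemsets. In $\MaxFreq(\Gamma)$ and $\ClosedFreq(\Gamma)$, the input also contains a threshold. The four tasks coincide on the \emph{trivial dataset}, which has the single transaction $\items$ and threshold 1.

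A task is \emph{tractable} if it can be solved in incremental polynomial time. This means that for every $i$, within time polynomial in $i$ and the input size, the algorithm has printed $i$ distinct answers, or has printed all answers and stopped. A task is \emph{intractable} if an algorithm whose total time is polynomial in the input size and the number of answers would imply P${}={}$NP. To prove intractability, it suffices to reduce an NP-complete problem to the question whether there is an answer outside a given list. Indeed, one can run the algorithm for the time allowed by the length of that list.

A $k$-ary \emph{polymorphism} $f$ of $\Gamma$ consists of one operation $A^k\to A$ for each domain $A$, such that applying $f$ coordinatewise to $k$ tuples of a relation of $\Gamma$ gives a tuple of that relation. Thus $f$ maps any $k$ solutions of a network to a solution. Projections are polymorphisms, and polymorphisms are closed under composition. We call $f$ \emph{idempotent} if $f(a,\ldots,a)=a$ for all $a$. The \emph{trace} of $f$ is its operation on $\B$. Traces are idempotent because of the unit constraints. We say that $\Gamma$ is
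\begin{itemize}
\item \emph{meet-closed} if $x\wedge y$ is a trace;
\item \emph{affine} if $x\oplus y\oplus z$ is a trace;
\item \emph{absorbing} if some trace $f$, of any arity $k\geq2$, satisfies
\begin{equation}\label{eq:abs}
f(0,1,\ldots,1)=f(1,0,1,\ldots,1)=\cdots=f(1,\ldots,1,0)=1.
\end{equation}
\end{itemize}
Both $x\vee y$ and the ternary majority operation satisfy \eqref{eq:abs}.

The \emph{$k$-ary table} of $\Gamma$ is the following network, also known as the indicator problem \citep{jeavons}. For each domain $A$ and each $(a_1,\ldots,a_k)\in A^k$, it has a variable $f(a_1,\ldots,a_k)$ ranging over $A$. For each relation $R$ and each $k$ tuples of $R$, a constraint requires their coordinatewise image under $f$ to be in $R$. Its solutions are exactly the $k$-ary polymorphisms.

\begin{example}\label{ex:languages}
Let $A$ be an ordered domain with at least two values. Let $\Gamma_1$ have the constraints $y\leq y'$, $p\to(y\geq a)$ and $p\to(y\leq a)$, where $p$ is Boolean, $y$ and $y'$ range over $A$, and $a\in A$. Majority on $\B$ with median on $A$ is a polymorphism. So is $\wedge$ on $\B$ with the first projection on $A$. Hence $\Gamma_1$ is absorbing and meet-closed.

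Let $\Gamma_2$ also have the constraint $p\to(y\leq y')$. Satisfiability is polynomial for both languages: set all unforced Boolean variables to 0 and propagate lower bounds. We will see that closed frequent mining is tractable for $\Gamma_1$ and intractable for $\Gamma_2$.
\end{example}

\section{On Mining Maximal Itemsets}\label{sec:max}

\subsection{Background on polymorphisms and enumeration}

We use the following published results.

\begin{fact}[\citealp{bulatov,zhuk}]\label{f:csp}
For every finite set of relations over finite domains, the constraint satisfaction problem is in P or is NP-complete.
\end{fact}

This is usually stated for one domain. Several domains can be replaced by their disjoint union, since an instance that uses a variable in two different domains is unsatisfiable.

\begin{fact}[\citealp{post}]\label{f:post}
Consider a set of idempotent Boolean operations that contains the projections and is closed under composition. Either it contains only projections, or it contains $\wedge$, $\vee$, majority, or $x\oplus y\oplus z$.
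\end{fact}

\begin{fact}[\citealp{bartobulin}]\label{f:bb}
Let $\mathcal O$ be the set of idempotent operations on a finite set $U$ that preserve a given finite set of relations. Let $W\subseteq U$ be non-empty and preserved by $\mathcal O$. Suppose that ternary operations $d_0,\ldots,d_\ell\in\mathcal O$ satisfy $d_i(W,U,W)\subseteq W$ for all $i$ and, for all $a,b\in U$,
\[
d_0(a,a,b)=a,\qquad d_i(a,b,b)=d_{i+1}(a,a,b)\ \ (i<\ell),\qquad d_\ell(a,b,b)=b.
\]
Then some $f\in\mathcal O$ takes a value in $W$ whenever at most one of its arguments is outside $W$.
\end{fact}

In algebraic terms, J\'onsson absorption implies absorption in finite, finitely related algebras. See \citet{bartokazda} for these notions. The implication fails if infinitely many relations are allowed.

\begin{fact}\label{f:enum}
The following can be listed in incremental polynomial time:
\begin{enumerate}
\item[(a)] the maximal sets containing no edge of a given hypergraph, when the size of the edges is bounded by a constant \citep{eiter};
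\item[(b)] the minimal sets of columns of a given matrix over $GF(2)$ that span a given vector \citep{matroids}.
\end{enumerate}
\end{fact}

\subsection{Our result}

We first show that every language that is neither absorbing nor affine has short definitions of the relations
\[
G_n=\{(x_1,x'_1,\ldots,x_n,x'_n)\in\B^{2n}\mid x_j=x'_j=0\text{ for some }j\}.
\]
The idea is to write the hypothesis of Fact~\ref{f:bb} as a network. The network cannot be fully satisfied, but it can be satisfied as soon as any one of the conditions $d_j(W,U,W)\subseteq W$ is dropped.

\begin{theorem}\label{th:express}
If $\Gamma$ is neither absorbing nor affine, then $G_n$ is defined by a network over $\Gamma$ with $O(n)$ variables and constraints, which can be built in time polynomial in $n$.
\end{theorem}

\begin{proof}
\emph{Normalization.}
Choose a unary polymorphism $\rho$ whose image, over all domains, is as small as possible. Restrict the domains and relations to this image. The map $\rho$ is the identity on $\B$, and it sends solutions to solutions of the restricted network. So every network defines the same Boolean relations as before. The traces are also unchanged: a polymorphism $f$ of $\Gamma$ gives the polymorphism $\rho\circ f$ of the restricted language, and a polymorphism $f'$ of the latter gives $f'(\rho(a_1),\ldots,\rho(a_k))$.

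We may therefore work in the restricted language. There, by the choice of $\rho$, every unary polymorphism is a bijection on each domain. Its inverse is one of its powers, and so is a polymorphism. Any polymorphism $f$ thus becomes idempotent, with the same trace, when we compose it with the inverse of $a\mapsto f(a,\ldots,a)$.

\emph{The network.}
For each stage $i=0,\ldots,n+1$, take two copies $d_i$ and $d'_i$ of the ternary table. For every domain $A$ and all $a,b\in A$, merge variables as follows:
\begin{align*}
d_0(a,a,b)&=d_0(a,a,a), & d_{n+1}(a,b,b)&=d_{n+1}(b,b,b),\\
d'_i(a,a,b)&=d_i(a,a,b), & d'_i(a,b,b)&=d_i(a,b,b),\\
d_i(a,b,b)&=d_{i+1}(a,a,b)\quad(i\leq n).
\end{align*}
Call this network $N$. Its \emph{outputs} are the Boolean variables
\[
x_i=d_i(1,0,1),\qquad x'_i=d'_i(1,0,1).
\]
They are distinct, since no merge involves the argument $(1,0,1)$. Let $N^+$ be $N$ with the four outputs of stages $0$ and $n+1$ forced to 1. Let $R_n$ be the relation that $N^+$ defines on the outputs of stages $1,\ldots,n$.

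\emph{$R_n$ is contained in $G_n$.}
Suppose not. Then some solution of $N$ has an output equal to 1 at every stage. Exchanging $d_i$ and $d'_i$ where necessary, we obtain polymorphisms $d_0,\ldots,d_{n+1}$ that satisfy the equations above and $d_i(1,0,1)=1$. The map $a\mapsto d_i(a,a,a)$ is the same for all $i$. After composition with its inverse, the $d_i$ are idempotent and satisfy the identities of Fact~\ref{f:bb} on every domain.

Let $U$ be the product of all domains, and let $W$ be the set of its elements whose $\B$-coordinate is 1. Consider the following finitely many relations on $U$: the kernels of the coordinate maps, and the preimages of the relations of $\Gamma$ under the appropriate coordinate maps. An operation on $U$ preserves the kernels if and only if it acts separately on each coordinate. It then preserves the preimages if and only if it is a polymorphism of $\Gamma$. So the set $\mathcal O$ of Fact~\ref{f:bb} consists of the idempotent polymorphisms of $\Gamma$, acting coordinatewise.

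The set $W$ is preserved by $\mathcal O$. We have $d_i(W,U,W)\subseteq W$ because $d_i(1,0,1)=d_i(1,1,1)=1$. Fact~\ref{f:bb} now gives a polymorphism whose trace satisfies \eqref{eq:abs}. This is a contradiction.

\emph{$R_n$ contains the maximal tuples of $G_n$.}
Fix $j$ with $1\leq j\leq n$. Let $d_i$ and $d'_i$ be the first projection for $i<j$, the second projection for $i=j$, and the third projection for $i>j$. All the equations hold. The outputs of stage $j$ are 0 and all other outputs are 1. We call this solution $\alpha_j$.

\emph{The other tuples, when all traces are monotone.}
Project the ternary table on $(f(0,0,1),f(0,1,1))$. The three projections give the tuples $00$, $01$ and $11$, and monotonicity excludes $10$. So implication is definable. For each output $x$ of stages $1,\ldots,n$, add to $N^+$ a new variable $w$ and the constraint $w\to x$. On the new variables, this network defines the downward closure of $R_n$, which is $G_n$.

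\emph{The other tuples, when some trace is not monotone.}
We show that $R_n=G_n$. By Fact~\ref{f:post} and the hypothesis, $\wedge$ is a trace. Take a trace $f$ and tuples $\mathbf a\leq\mathbf b$ with $f(\mathbf a)=1$ and $f(\mathbf b)=0$. Substitute $x$, $y$ or $z$ for the $i$th argument of $f$ according to whether $(a_i,b_i)$ is $11$, $01$ or $00$. This gives a trace $u$ with $u(1,0,0)=1$ and $u(1,1,0)=0$. Hence some polymorphism $h$ has the trace
\[
x\wedge u(x,y,z)\wedge u(x,z,y)\;=\;x\wedge(y\leftrightarrow z).
\]

Next, take an idempotent polymorphism $g_1$ with trace $\wedge$, and put $g_{t+1}(a,b)=g_1(a,g_t(a,b))$. Each $g_t$ is idempotent and has trace $\wedge$. Let $g=g_t$, where $t$ is the factorial of the largest domain size. The $t$th and $2t$th powers of any map from a domain to itself are equal, so $g(a,g(a,b))=g(a,b)$. It follows that both operations
\[
d(a,b,c)=g(a,c)\qquad\text{and}\qquad d(a,b,c)=g(a,g(b,c))
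\]
satisfy $d(a,a,b)=d(a,b,b)=g(a,b)$. The first has $d(1,0,1)=1$ and the second has $d(1,0,1)=0$.

Give both tables of stage $0$ the operation $(a,b,c)\mapsto g(a,b)$. Give both tables of stage $n+1$ the operation $(a,b,c)\mapsto g(b,c)$. Give each of the other tables, independently, either of the two operations displayed above. Every such choice is a solution of $N$. So for each $\mathbf w\in\B^{2n}$, the network $N$ has a solution $\beta_{\mathbf w}$ whose outputs are $\mathbf w$ at stages $1,\ldots,n$ and 0 at the two end stages.

Now let $\mathbf w\in G_n$, with both entries of its $j$th pair equal to 0. Consider the solution $h(\alpha_j,\beta_{\mathbf w},\beta_{\mathbf 1})$ of $N$, where $\mathbf 1$ is the all-one tuple. Its outputs at the end stages are $h(1,0,0)=1$, so it solves $N^+$. Its other outputs are the conjunction of $\mathbf w$ with the outputs of $\alpha_j$, that is, $\mathbf w$. Hence $\mathbf w\in R_n$.
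\end{proof}

\begin{theorem}\label{th:max}
If $\CSP(\Gamma)$ is in P and $\Gamma$ is absorbing or affine, then $\Max(\Gamma)$ is tractable. Otherwise it is intractable.
\end{theorem}

\begin{proof}
\emph{Tractability.}
Using unit constraints, we can test in polynomial time whether some feasible itemset contains given items and avoids other given items. We may assume $\F\neq\emptyset$.

Suppose that a $k$-ary polymorphism $f$ satisfies \eqref{eq:abs}. We use a standard consequence of absorption \citep[see][Proposition~16]{bartokazda}. Let $X$ be a minimal set outside $\down$, and suppose that it contains distinct items $p_1,\ldots,p_k$. For each $i$, take a solution that gives value 1 to all of $X\setminus\{p_i\}$. Applying $f$ to these solutions gives value 1 to all of $X$, which is impossible. So the minimal sets outside $\down$ have fewer than $k$ items, and we can compute them in polynomial time. The maximal feasible itemsets are the maximal sets containing none of them. Fact~\ref{f:enum}(a) applies.

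Suppose that $\Gamma$ is affine. Then $\F$ is an affine space over $GF(2)$. Compute a member $P_0$ by fixing the items $p_1,p_2,\ldots$ in turn. For each $i$, compute a member that agrees with $P_0$ on $p_1,\ldots,p_{i-1}$ and differs on $p_i$, if there is one. The differences with $P_0$ form an echelon basis of the direction space of $\F$. Linear algebra then gives a system $M\mathbf y=\mathbf b$ whose solutions are the complements of the feasible itemsets. The minimal solutions are exactly the minimal sets of columns of $M$ that span $\mathbf b$. Fact~\ref{f:enum}(b) applies.

\emph{Intractability.}
If $\CSP(\Gamma)$ is not in P, then it is NP-complete by Fact~\ref{f:csp}. A query has a maximal itemset if and only if it is satisfiable, so $\Max(\Gamma)$ is intractable.

Suppose that $\Gamma$ is neither absorbing nor affine. Theorem~\ref{th:express} lets us express in $\Gamma$ a reduction that \citet{lawler} used for general independence systems. Let $\varphi$ be a 3-CNF formula on $n$ variables. The items are its $2n$ literals, which form $n$ complementary pairs. An itemset is \emph{total} if it meets every pair. A \emph{conflict} is a complementary pair, or the set of negations of the literals of a clause. For each conflict $K$, impose $G_{n+|K|}$ on the $n$ complementary pairs followed by the pairs $(p,p)$ for $p\in K$. The query is built in polynomial time.

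The constraint for $K$ says that the itemset is not total or does not contain $K$. So every non-total itemset is feasible, and the feasible total itemsets are the satisfying assignments of $\varphi$. If $\varphi$ is unsatisfiable, the maximal itemsets are the complements of the $n$ pairs. If $\varphi$ is satisfiable, some maximal itemset is total and is therefore outside this list.
\end{proof}

Let $\NAND_k$ be the relation $\neg(x_1\wedge\cdots\wedge x_k)$.

\begin{corollary}\label{cor:nand}
If $\Gamma$ defines $\NAND_k$ for every $k$, by networks of any size, then all four tasks are intractable. If some $\NAND_k$ is not definable and $\CSP(\Gamma)$ is in P, then $\Max(\Gamma)$ is tractable.
\end{corollary}

\begin{proof}
A $k$-ary operation satisfying \eqref{eq:abs} does not preserve $\NAND_k$, and $x\oplus y\oplus z$ does not preserve $\NAND_2$. Conversely, merging each $x_i$ with $x'_i$ in $G_k$ gives $\NAND_k$. By Theorem~\ref{th:express}, all $\NAND_k$ are thus definable if and only if $\Gamma$ is neither absorbing nor affine. Apply Theorem~\ref{th:max}, using the trivial dataset for the other three tasks.
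\end{proof}

The corollary applies to every finite language into which the size constraints $|P|\leq r$ can all be decomposed. It also applies to $\Gamma_2$ of Example~\ref{ex:languages}. For values $a<b$, the constraints $y_0\geq b$, $y_k\leq a$ and $p_i\to(y_{i-1}\leq y_i)$ define $\NAND_k$.

\section{On Mining Closed Itemsets}\label{sec:closed}

\subsection{Background on closures}

A \emph{window} is an intersection of transactions, where the empty intersection is $\items$. Let $\cl(X)$ be the intersection of the transactions containing $X$. It is the least window containing $X$, and it has the same cover as $X$. For $J\subseteq\items$, let $\max(J)$ be the family of maximal feasible subsets of $J$.

A superset of $P$ has the same frequency as $P$ if and only if it lies in $\cl(P)$. So a feasible itemset $P$ is closed if and only if $P\in\max(\cl(P))$. If $J$ is a window, then every $P\in\max(J)$ is closed, because $\cl(P)\subseteq J$. If $J$ is frequent, so is $P$.

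\begin{example}
Take the transactions $pqr$, $pq$ and $qr$, the constraint $\neg(p\wedge q)$, and the threshold 2. The frequent windows are $pq$, $qr$ and $q$. We have $\max(pq)=\{p,q\}$, and the closed frequent itemsets are $p$, $q$ and $qr$. Keeping only the feasible frequent windows would miss $p$.
\end{example}

We also use two known hardness results.

\begin{fact}\label{f:hard}
The following tasks are intractable:
\begin{enumerate}
\item[(a)] listing the maximal frequent itemsets of a dataset \citep{boros};
\item[(b)] listing the maximal models of a Horn formula \citep{kss}.
\end{enumerate}
\end{fact}

By part (a), $\MaxFreq(\Gamma)$ is intractable for every $\Gamma$.

\subsection{Our result}

Without a threshold, closed itemsets obey the same criterion as maximal ones. With a threshold, the tractable class is smaller.

\begin{theorem}\label{th:closed}
\leavevmode
\begin{enumerate}
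\item[(i)] If $\CSP(\Gamma)$ is in P and $\Gamma$ is absorbing or affine, then $\Closed(\Gamma)$ is tractable. Otherwise it is intractable.
\item[(ii)] If $\CSP(\Gamma)$ is in P and $\Gamma$ is both absorbing and meet-closed, then $\ClosedFreq(\Gamma)$ is tractable. Otherwise it is intractable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The algorithm.}
Assume $\F\neq\emptyset$. We keep a queue of windows, which initially has at most one member. To process a window $J$, we forbid the items outside $J$ and list $\max(J)$ by Theorem~\ref{th:max}. Whenever this returns an itemset $Q$ that has not been printed, we print it and add its \emph{successors} to the queue. The successors are specified below. They are at most $|\items|+|\SDB|$ windows, computable in polynomial time.

Everything printed is closed. When $i$ itemsets have been printed, at most $1+i(|\items|+|\SDB|)$ windows have entered the queue, and each listing has returned at most $i$ itemsets. The algorithm therefore runs in incremental polynomial time. It remains to choose the windows so that no answer is missed.

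\emph{Tractability in (i).}
The initial window is $\items$. The successors of $Q$ are the windows $\cl(Q)\cap t$ for $t\in\SDB$.

Let $P$ be closed, with cover $t_1,\ldots,t_r$. Some $Q_0\in\max(\items)$ contains $P$ and is printed. Suppose that $Q_{i-1}\supseteq P$ is printed and $\cl(Q_{i-1})\subseteq t_1\cap\cdots\cap t_{i-1}$. The window $J=\cl(Q_{i-1})\cap t_i$ contains $P$ and is processed. So some $Q_i\in\max(J)$ contains $P$ and is printed, and $\cl(Q_i)\subseteq J$. In the end $P\subseteq Q_r\subseteq\cl(P)$, which gives $Q_r=P$.

\emph{Tractability in (ii).}
The family $\F$ is closed under intersection. So each $X\in\down$ has a least feasible superset $\gamma(X)$. We can compute it in polynomial time by testing, for each item, whether a feasible superset of $X$ avoids it. We claim that
\begin{equation}\label{eq:additive}
\gamma(X)=\gamma(\emptyset)\cup\bigcup_{p\in X}\gamma(\{p\})\qquad\text{for all }X\in\down.
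\end{equation}

If this fails, there are an item $z$ and a set $X\in\down$, minimal subject to $z\in\gamma(X)$, with $|X|\geq2$. Then $z\notin X$. Choose distinct $p,q\in X$, force the other items of $X$ to 1, and project on $(p,q,z)$. The resulting relation $S$ contains $111$ and does not contain $110$. The set $\gamma(X\setminus\{p\})$ avoids $z$, so it also avoids $p$. Hence $010\in S$, and likewise $100\in S$. Now consider the constraints
\[
w_0=1,\qquad S(w_{i-1},x_i,w_i)\quad(1\leq i\leq k),\qquad w_k=0.
\]
They accept every $(x_1,\ldots,x_k)$ with exactly one 0, by taking $w_i=x_1\wedge\cdots\wedge x_i$. They reject $(1,\ldots,1)$. This contradicts \eqref{eq:abs} when $k$ is the arity of $f$, and the claim follows.

If $\gamma(\emptyset)$ is not frequent, there is no answer. Otherwise the initial window is $\cl(\gamma(\emptyset))$. The successors of $Q$ are the frequent windows of the form $\cl(Q\cup\gamma(\{p\}))$ with $\{p\}\in\down$. All queued windows are frequent, so everything printed is frequent.

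Let $P=\{p_1,\ldots,p_r\}$ be closed and frequent, and let $P_i=\gamma(\{p_1,\ldots,p_i\})$. These sets are feasible and frequent, $P_r=P$, and $P_i=P_{i-1}\cup\gamma(\{p_i\})$ by \eqref{eq:additive}. The window $\cl(P_0)$ is processed. If $\cl(P_{i-1})$ is processed, then some $Q$ with $P_{i-1}\subseteq Q\subseteq\cl(P_{i-1})$ is printed. This $Q$ has the same cover as $P_{i-1}$. So $Q\cup\gamma(\{p_i\})$ has the same cover as $P_i$, and $\cl(P_i)$ is a successor of $Q$. By induction $\cl(P)$ is processed, and $P$ is printed.

\emph{Intractability.}
If the condition of (i) fails, both tasks are intractable by Theorem~\ref{th:max}, using the trivial dataset. An affine meet-closed language is absorbing, because $x\oplus y\oplus(x\wedge y)=x\vee y$. The only case left is thus $\ClosedFreq(\Gamma)$ for a language that is not meet-closed.

Project the binary table on $(f(1,0),f(0,1))$. The resulting relation $S$ contains $10$ and $01$. It does not contain $00$, since that would make $\wedge$ a trace. We reduce from the problem of deciding whether a graph has an independent set of size $s$. For each edge $e=uv$, create two items $p_{e,u}$ and $p_{e,v}$ and impose $S(p_{e,u},p_{e,v})$. For each vertex $u$, create the transaction
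\begin{equation}\label{eq:transactions}
t_u=\items\setminus\{p_{e,u}\mid e\text{ is incident to }u\}.
\end{equation}
The threshold is $s$.

A feasible itemset contains an item of every edge, so the vertices in its cover are independent. Conversely, given an independent set, choose for each edge $e$ one endpoint $u$ outside it and take the item $p_{e,u}$. The itemset obtained is feasible, and its cover includes the transactions of the independent set. So the theory is non-empty, and has a closed member, if and only if there is an independent set of size $s$.
\end{proof}

The constraints of \citet{source} are placed directly on the items. For Boolean languages, this restriction does not change the classification above.

\begin{theorem}\label{th:boolean}
Suppose that $\B$ is the only domain of $\Gamma$. Then Theorems~\ref{th:max} and~\ref{th:closed} remain true when queries have no auxiliary variables. Moreover, the condition of Theorem~\ref{th:closed}(ii) holds if and only if every relation of $\Gamma$ is a conjunction of unit constraints, implications $p\to q$, and constraints $\NAND_k$.
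\end{theorem}

\begin{proof}
\emph{The criterion.}
Say that a relation $R$ has \emph{bounded unions} if $\mathbf a\vee\mathbf b\in R$ whenever $\mathbf a,\mathbf b\in R$ lie below a common tuple of $R$. Suppose that $\Gamma$ is meet-closed and all its relations have bounded unions. We show that $\Gamma$ is absorbing.

Let $k$ exceed all arities in $\Gamma$, and let $f(x_1,\ldots,x_k)=\bigvee_i\bigwedge_{j\neq i}x_j$. This operation satisfies \eqref{eq:abs}. Applied to $k$ tuples of $R$, it gives a union of tuples of $R$. Each coordinate where this union is 1 has a 0 in at most one of the $k$ tuples. By the choice of $k$, the union lies below one of them, so it belongs to $R$. Hence $f$ is a polymorphism.

Conjunctions of the stated form are closed under $\wedge$ and have bounded unions. Their satisfiability problem is in P because they are Horn formulas. So they satisfy the condition of Theorem~\ref{th:closed}(ii). For the converse, apply \eqref{eq:additive} to a query made of one non-empty relation. It shows that $P$ is feasible if and only if $P\in\down$, $\gamma(\emptyset)\subseteq P$, and $\gamma(\{p\})\subseteq P$ for all $p\in P$. These conditions have the stated form.

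\emph{Intractability without auxiliary variables.}
If $\CSP(\Gamma)$ is NP-complete, declare every variable to be an item and use the trivial dataset. In the other cases we represent the constants 0 and 1 by two items that are fixed by unit constraints and occur in every transaction.

If $\Gamma$ is not meet-closed, some $R\in\Gamma$ has tuples $\mathbf a,\mathbf b$ with $\mathbf a\wedge\mathbf b\notin R$. Substitute constants where $\mathbf a$ and $\mathbf b$ agree, $x$ where only $\mathbf a$ is 1, and $y$ where only $\mathbf b$ is 1. The resulting relation contains $10$ and $01$ but not $00$. So the reduction from independent sets to $\ClosedFreq(\Gamma)$ applies.

Finally, suppose that $\Gamma$ is neither absorbing nor affine and that $\CSP(\Gamma)$ is not NP-complete. A Boolean language whose only polymorphisms are projections has an NP-complete satisfiability problem \citep{schaefer}. So $\Gamma$ is meet-closed by Fact~\ref{f:post}. By the first part of the proof, some $R\in\Gamma$ has tuples $\mathbf a,\mathbf b,\mathbf c$ with $\mathbf a\vee\mathbf b\leq\mathbf c$ and $\mathbf a\vee\mathbf b\notin R$. Substitute $1$, $0$, $x$, $y$ or $z$ at coordinate $i$ according to whether $(a_i,b_i,c_i)$ is $111$, $000$, $101$, $011$ or $001$. Conjoin the result with its copy in which $x$ and $y$ are exchanged.

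We obtain a relation $S(x,y,z)$ that is closed under $\wedge$, is symmetric in $x$ and $y$, contains $000$, $100$, $010$ and $111$, and omits $110$. If $001\notin S$, then symmetry and closure under $\wedge$ exclude $101$ and $011$, so $S$ is $z=x\wedge y$. If $001\in S$, then $S(x,x,z)$ is $x\to z$, and adding $z\to x$ and $z\to y$ to $S$ gives $z=x\wedge y$.

Given a Horn formula, use this relation to compute the body of each clause, with one new item for each gate. A clause with body $g$ and head $y$ becomes $g=g\wedge y$. A clause with body $g$ and no head becomes $g=0$. The new items are monotone functions of the old ones, so maximal itemsets correspond one-to-one to maximal models. We conclude by Fact~\ref{f:hard}(b), using the trivial dataset.
\end{proof}

\section{On One-Shot Mining}\label{sec:oneshot}

\subsection{Background on one-shot models}

We now allow auxiliary variables again. We call a task \emph{one-shot} if a polynomial-time algorithm turns each instance into a CNF formula whose models, projected on the items, are exactly the answers. By the Cook--Levin construction, a task is one-shot if and only if its \emph{recognition problem} is in NP. This is the problem of deciding, given an instance and an itemset, whether the itemset is an answer. If recognition is coNP-hard, the task is not one-shot unless NP${}={}$coNP. This is the argument used by \citet{source}.

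Our criterion uses two notions. The problem $\Flip(\Gamma)$ is given a network, a solution $\sigma$, and a Boolean variable $z$ with $\sigma(z)=0$. It asks whether some solution has $z=1$. It is in P whenever $\CSP(\Gamma)$ is.

A \emph{choice relation} is a Boolean relation $S(z,x,y)$ that contains $000$, $110$ and $101$, and omits $100$. Under such a constraint, adding $z$ forces the addition of $x$ or $y$, and either will do.

\subsection{Our result}

\begin{theorem}\label{th:oneshot}
$\Flip(\Gamma)$ is in P or is NP-complete. Moreover:
\begin{enumerate}
\item[(i)] If $\Flip(\Gamma)$ is in P, then $\Max(\Gamma)$, $\Closed(\Gamma)$ and $\ClosedFreq(\Gamma)$ are one-shot. Otherwise their recognition problems are coNP-hard.
\item[(ii)] If $\Flip(\Gamma)$ is in P and $\Gamma$ defines no choice relation, then $\MaxFreq(\Gamma)$ is one-shot. Otherwise its recognition problem is coNP-hard.
\end{enumerate}
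\end{theorem}

\begin{proof}
\emph{The dichotomy for $\Flip(\Gamma)$.}
We build a finite set of relations $\Gamma^*$. For each domain $A$ and each $a\in A$, it has a copy $A^a$ of $A$. For each $R\in\Gamma$ and each tuple $\mathbf a\in R$, it has a copy of $R$ whose $i$th position ranges over the domain copy indexed by $a_i$. It also has the unary relation $\{1\}$ on $\B^0$.

A network over $\Gamma^*$ is the same thing as a network over $\Gamma$, a solution $\sigma$ read from the indices of the domains, and a set $Z$ of Boolean variables that have value 0 in $\sigma$ and are required to take value 1. If $Z$ is empty, the network is satisfiable. Otherwise, merging $Z$ into one variable gives an equivalent instance of $\Flip(\Gamma)$. Every instance of $\Flip(\Gamma)$ arises in this way. So $\Flip(\Gamma)$ and $\CSP(\Gamma^*)$ are polynomially equivalent, and Fact~\ref{f:csp} applies.

\emph{Membership in (i).}
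Given $P$, guess a solution $\sigma$ that shows it to be feasible, and check its frequency if there is a threshold. Let $J=\items$ for maximality and $J=\cl(P)$ for closedness. Require the items of $P$ and forbid those outside $J$. The assignment $\sigma$ is still a solution. Accept if $\Flip(\Gamma)$ answers no for every $z\in J\setminus P$.

\emph{Membership in (ii).}
Every definable relation $R$ that contains the all-zero tuple is closed under $\wedge$. To see this, suppose that $\mathbf a,\mathbf b\in R$ and $\mathbf a\wedge\mathbf b\notin R$. Substituting $z$, $x$, $y$ or $0$ according to whether $(a_i,b_i)$ is $11$, $10$, $01$ or $00$ would give a choice relation.

Given $P$, guess $\sigma$ as before, check that $P$ is frequent, and require its items. The relation now defined on $\items\setminus P$ contains the all-zero tuple. So the feasible supersets of $P$ are closed under intersection. For each item $z\notin P$, a call to $\Flip(\Gamma)$ tells us whether one of them contains $z$. If so, there is a least such superset $Q_z$.

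An item $y\notin P\cup\{z\}$ belongs to $Q_z$ if and only if $z$ can no longer take value 1 once $y$ is forbidden. This is again an instance of $\Flip(\Gamma)$, because $\sigma(y)=0$. We can thus compute all the sets $Q_z$. Every feasible proper superset of $P$ contains one of them, so $P$ is maximal if and only if none of them is frequent.

\emph{Hardness when $\Flip(\Gamma)$ is NP-complete.}
Given an instance of $\Flip(\Gamma)$, declare $z$ to be the only item and take the trivial dataset. The solution $\sigma$ shows that $\emptyset$ is feasible. For each of the four tasks, $\emptyset$ is an answer if and only if no solution has $z=1$. (Here and below, the empty itemset can be avoided by adding a required item that occurs in every transaction.)

\emph{Hardness from a choice relation.}
Let $S$ be a definable choice relation. Replacing it by $S(z,x,y)\wedge S(z,y,x)$, we may assume that it is symmetric in $x$ and $y$. There are four cases.
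\begin{enumerate}
\item If $010\in S$, then $S(z,x,0)$ is $z\to x$.
\item If $010,011\notin S$, then the projection of $S$ on $(x,z)$ is $x\to z$.
\item If $011,111\in S$, then $S(z,x,x)$ is $z\to x$.
\item Otherwise $S=\{000,110,101,011\}$, which is $z\oplus x\oplus y=0$.
\end{enumerate}

In the first three cases implication is definable. Take a graph and a threshold $s$ that is at most its number of vertices. Use the items $p_{e,u}$ from the proof of Theorem~\ref{th:closed}, one more item $z$, and the transactions \eqref{eq:transactions}. For each edge $e=uv$, impose $S(z,p_{e,u},p_{e,v})$, $p_{e,u}\to z$ and $p_{e,v}\to z$. The empty itemset is feasible and frequent. Every other feasible itemset contains $z$ and an item of each edge. Conversely, $z$ together with exactly one item of each edge is feasible. As before, $\emptyset$ is maximal if and only if the graph has no independent set of size $s$.

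In the fourth case, every homogeneous linear system over $GF(2)$ is defined by a network of polynomial size, with auxiliary variables for the partial sums. \citet{vardy} has proved that it is NP-complete to decide whether such a system in $n$ unknowns has a non-zero solution of weight at most a given $w\leq n$. Take the unknowns as items and the sets $\items\setminus\{p\}$, for $p\in\items$, as transactions. Then $\freq(P)=n-|P|$. With threshold $n-w$, the empty itemset is maximal if and only if there is no such solution.
\end{proof}

Together with Theorems~\ref{th:max} and~\ref{th:closed} and Fact~\ref{f:hard}(a), this gives the following.

\begin{corollary}
Assume NP${}\neq{}$coNP. For every finite language with the unit constraints, each of the four tasks is of exactly one of three kinds, as determined by Table~\ref{tab:main}:
\begin{enumerate}
\item[(D)] tractable by a dedicated algorithm, and one-shot;
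\item[(O)] intractable, but one-shot;
\item[(M)] intractable and not one-shot.
\end{enumerate}
\end{corollary}

\begin{example}
All three kinds occur. Each language below also has the unit constraints.
\begin{center}\upshape\small
\begin{tabular}{lccc}
\toprule
Constraints & $\Max$, $\Closed$ & $\ClosedFreq$ & $\MaxFreq$\\
\midrule
$p\to q$ and $\NAND_3$ & D & D & O\\
$\Gamma_1$ of Example~\ref{ex:languages} & D & D & O\\
$p\vee q$ & D & O & O\\
$p\oplus q\oplus r=0$ & D & O & M\\
$\Gamma_2$ of Example~\ref{ex:languages} & O & O & O\\
all 3-clauses & M & M & M\\
\bottomrule
\end{tabular}
\end{center}
For the last column, note that neither $\wedge$ nor majority preserves a choice relation.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have classified maximal and closed itemset mining, with and without a frequency threshold, for all finite languages in which items can be required or forbidden. Under standard complexity assumptions, the classification says when an output-polynomial algorithm exists and when a single solver model suffices. Languages without the unit constraints, infinite families of global constraints, and patterns with non-Boolean values remain to be classified.

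\end{document}
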